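# Learning the Exact Optimal Assignment in Multi-player Bandits with Random Heterogeneous Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players who share $K$ arms without a controller. Rewards are Bernoulli, and the mean of each player–arm pair is drawn independently and uniformly from $[0,1]$. This is a common test bed for distributed assignment algorithms, and we ask how long it takes to find its optimal assignment. For large $N$, $N\le K\le N^2$ and a small error probability $\delta$, we show that the answer is $\Theta\big(N^2(K-N+\sqrt N)/\delta^2\big)$ rounds, with no logarithmic factor. A fully loaded network thus needs order $N^{5/2}$ rounds, and a half-loaded one needs order $N^3$. The upper bound is attained by a distributed explore-and-commit algorithm with narrowband sensing. The lower bound holds even for a controller that sees all $NK$ rewards in every round.

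## I. Introduction

When users share a set of channels whose quality differs from user to user, the network performs best under a maximum-weight assignment of users to channels. Tibrewal, Patchala, Hanawal and Darak [1] gave distributed algorithms that learn this assignment by exploring, signaling and then exploiting. Their regret guarantees depend on the gap $\Delta_{\min}$ between the two best assignments, while their experiments use independent uniform means. We study the question that lies between the two: *how many rounds are needed to find the optimal assignment of such a random network?*

### A. Multi-Player Setting with Random Means

A worst-case guarantee allows the estimation errors of all players to add up, and it treats all entries of the reward matrix alike. A random matrix has more structure. Few of its entries matter, these entries have small variance, and the closest rival of the optimum moves only some of the players. On the other hand, there are exponentially many rivals, and a union bound over them loses a polynomial factor.

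### B. Exact Assignment and Performance Metric

Let $T(N,K,\delta)$ be the least number of rounds after which the players can occupy the optimal assignment with probability $1-\delta$, where the probability includes the draw of the means. Put
$$T^*=N^2\,(K-N+\sqrt N).$$
Our results, for large $N$ and $N\le K\le N^2$, are the following.

- We give a distributed algorithm, Screen-Explore-Commit (SEC), that finds the optimal assignment in $O(T^*/\delta^2)$ rounds (Theorem 1).
- We show that $\Omega(T^*/\delta^2)$ rounds are necessary for $K^{-1/3}\le\delta\le\delta_0$, even with a controller and full feedback (Theorem 2). Here $\delta_0$ is an absolute constant. Decentralization and bandit feedback together therefore cost only a constant factor.
- Spare arms make exact learning slower. The first $\sqrt N$ of them do not change the order, and each further one adds order $N^2/\delta^2$ rounds.
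- Exploring all arms equally, as in [1], is slower by a factor of order exactly $K$ (Corollary 1).

For comparison, the exploration length prescribed for the DOA algorithm of [1], at the accuracy needed for exactness on these instances, is at least of order $N^6$ for $K=N$ and $N^7$ for $K=2N$.

**Organization of paper:** Section II gives the model. Section III states the properties of random matrices that we use. Section IV presents and analyzes SEC, Section V proves the lower bound, and Section VI concludes. The Appendix proves the lemmas of Section III.

### C. Related work

The regret bounds of [1] were improved by M-ETC-Elim [2] and BEACON [3]. These works bound regret in terms of gaps or in the worst case, and do not determine the identification time on random instances.

Identifying the best matching is a case of combinatorial pure exploration. For Gaussian arms, Chen et al. [4] come within a factor of about $\log|\mathcal F|$ of the instance-wise optimum, where $\mathcal F$ is the feasible family. For assignments this factor is of order $N\log K$. Jourdan et al. [5] are optimal for a fixed instance as $\delta\to0$. Errors averaged over a prior have been studied for the best single arm [6]–[8], and the $T^{-1/2}$ decay of the error appears in [6]. To our knowledge, the dependence on $N$ and $K$ for assignments was not known, even with a controller.

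Our tools draw on work on the random assignment problem. The spacings of the dual prices in Lemma 8(iii) are due to Nair, Prabhakar and Sharma [9]. The change of variables to shortest-path potentials, and the resulting nearly independent rows, appear in Mordant's work on square matrices [10]. Bell and Frieze [11] count near-optimal assignments through their non-basic entries. Thresholds come from the isolation lemma [12]. For $K=N$, the scales in Section III agree with numerical findings for random matchings reported in [13]. We need estimates for every rectangular shape, so we prove them in full.

## II. Model and Setup

We use the narrowband model of [1]. In each round a player either plays or observes one arm. If player $i$ is the only one to play arm $j$, she receives a Bernoulli reward with mean $\mu_{ij}$. Given the means, all rewards are independent. Colliding players receive nothing and notice the collision. An observer learns whether anybody plays the observed arm. The players know $K$ but not $N$.

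The means are independent and uniform on $[0,1]$. We work with the *costs* $c_{ij}=1-\mu_{ij}$, which have the same law. An *entry* is a pair $e=(i,j)$. An *assignment* is an injection $\pi:[N]\to[K]$, identified with its $N$ entries, and $c(\pi)$ is its total cost. Almost surely all assignments have different costs. Let $\pi^*=\pi^*(c)$ be the cheapest. The *gap* of $\sigma$ is $c(\sigma)-c(\pi^*)$, and $\Delta_{\min}$ is the smallest positive gap.

**Definition 1.** A policy is *$\delta$-exact after $T$ rounds* if, with probability at least $1-\delta$, the players play $\pi^*$ in every later round. The probability is over the means, the rewards and the policy's randomness. The least such $T$ over distributed policies is $T(N,K,\delta)$.

We write
$$d=K-N,\qquad \lambda=N(d+\sqrt N),\qquad h=\frac{K}{d+\sqrt N},$$
so that $T^*=N\lambda$. These quantities satisfy
$$\lambda h=NK,\qquad \lambda\ge K\sqrt N,\qquad Kh\le\lambda,\qquad Nd\le\lambda. \tag{1}$$
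The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. Throughout, $N\ge N_0$ for a large absolute constant $N_0$.

**Subroutines:** We use three subroutines of [1].

- *Random Hopping (RH)* takes $O(K\log(K/\delta))$ rounds. With probability at least $1-\delta/2$, it puts the players on distinct arms and gives each the value of $N$ and a distinct index [1, Lemma 1]. Its success does not depend on the means.
- *Sequential Hopping (SH)* gives every player one sample of every arm in $K$ rounds.
- *Packetized Signaling (PS)* makes $b$ bits per entry known to all players in $NKb$ rounds.

## III. Optimal Allocation with a Random Matrix

An *exchange* is an alternating cycle for $\pi^*$, or an alternating path that vacates one arm and fills an arm unused by $\pi^*$. Its *length* is the number of players it moves. Its gap is the gap of the resulting assignment. Every assignment arises from $\pi^*$ by disjoint exchanges, and its gap is the sum of their gaps.

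The *threshold* of an entry $e$ is
$$t_e=\min_{\sigma\not\ni e}c(\sigma)-\min_{\sigma\ni e}\big(c(\sigma)-c_e\big).$$
It does not depend on $c_e$. Let $\bar t_e$ be $t_e$ clipped to $[0,1]$.

**Lemma 1.** We have $e\in\pi^*$ if and only if $c_e<t_e$. If $e$ lies in exactly one of $\sigma$ and $\pi^*$, then the gap of $\sigma$ is at least $|c_e-t_e|$.

*Proof:* The best assignment containing $e$ and the best assignment avoiding $e$ differ in cost by $c_e-t_e$. One of them is $\pi^*$. ∎

The next three lemmas are proved in the Appendix. The first two serve the upper bound, and the third serves the lower bound.

**Lemma 2.** For all $x>0$, $\mathbb P(\Delta_{\min}\le x)\le C\lambda x$.

**Lemma 3.** For every entry $e$, $\mathbb E(K\bar t_e)^6\le C$.

**Lemma 4.** There are absolute constants $\kappa_1,\kappa_2\in(0,1)$ and $J$ with the following property. If $K^{-1/3}\le\lambda x\le1$, then with probability at least $\kappa_2\lambda x$ all of the following hold:

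1. Some exchange with gap less than $x$ removes at least $\lceil h/128\rceil$ entries of $\pi^*$ that have cost at least $\kappa_1/K$.
2. At most $J$ assignments have gap at most $3x$.
3. Every entry of $\pi^*$ has cost at most $1/4$.

These lemmas suggest the value of $T^*$. A close rival has gap about $1/\lambda$ and moves about $h$ players, whose rewards have variance about $1/K$. Separating it from $\pi^*$ should take about $h\lambda^2/K=T^*$ samples per entry. The next two sections prove this.

## IV. Explore and Commit Algorithm

### A. Algorithm

SEC first screens all entries. It then concentrates its samples on the entries that rarely returned zero. Each player runs Algorithm 1, in which $C_0$ is a large absolute constant.

> **Algorithm 1: Screen-Explore-Commit (SEC)**
>
> 1. Input: $K,\delta$.
> 2. **Orthogonalization:** Run RH. Set $T_s=\lceil C_0T^*/\delta^2\rceil$ and $T_b=\lceil\log_2T_s\rceil$.
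> 3. **Screening:** Sample every arm $K$ times by SH. Let $f_e$ be the number of zero rewards of entry $e$.
> 4. **Signaling:** Share the counts $f_e$ by PS.
> 5. **Exploration:** In $T_s$ rounds, sample each entry $n_e=\lfloor T_sw_e\rfloor$ more times, with $w_e$ given by (2).
> 6. **Signaling:** For each own entry, draw $\tilde c_e$ from the posterior law of $c_e$. Share its first $T_b$ bits by PS.
> 7. **Exploitation:** Play the cheapest assignment of the shared matrix, breaking ties by a common rule.

The weights are
$$g_e=\frac1{(1+f_e)^2},\qquad w_e=\frac{g_e}{g_e+\Lambda_e}, \tag{2}$$
where $\Lambda_e$ is the sum of $g_{e'}$ over the other entries $e'$ in the row or column of $e$.

Every row and column of $w$ sums to at most $1$. The bipartite multigraph with multiplicities $n_e$ therefore has maximum degree at most $T_s$. By König's edge-coloring theorem, it splits into $T_s$ matchings. All players compute the same splitting and follow it, so Step 5 has no collisions.

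Let $m_e=K+n_e$ be the number of samples of $e$ in Steps 3 and 5, and let $F_e$ be the number of zeros among them. The numbers $n_e$ depend only on observed data. Hence, given all these samples, the costs are independent and $c_e$ has law $\mathrm{Beta}(F_e+1,m_e-F_e+1)$. This is the law used in Step 6. It is log-concave, and its variance satisfies
$$V_e\le (F_e+1)/m_e^2. \tag{3}$$

### B. Error Analysis

We replace the union bound over assignments by a dimension-free isoperimetric inequality. It follows from two published facts. A log-concave law on the line with variance $1$ has Cheeger constant at least $1/\sqrt3$ [15]. The Cheeger constant of a product is at least $1/(2\sqrt6)$ times the smallest constant of its factors [14].

**Lemma 5** ([14], [15]). Let $X$ have independent coordinates with log-concave densities and variances $V_e$, and let $\tilde X$ be an independent copy. For every Lipschitz function $H$,
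$$\mathbb E|H(X)-H(\tilde X)|\le C\,\mathbb E\Big(\sum_eV_e\,(\partial_eH(X))^2\Big)^{1/2}.$$

The next lemma shows that the weights (2) make the posterior variance small for entries near their thresholds. Here and in the proof of Theorem 1, we condition on the success of RH.

**Lemma 6.** For every entry $e$ and $0<x\le1/K$,
$$\mathbb E\big[V_e\mathbf 1\{|c_e-t_e|<x\}\big]\le \frac{Cx}{KT_s}.$$

*Proof:* We have $m_e\ge\max\{K,T_sw_e\}$ and $\mathbb E[F_e\mid c,f]=f_e+n_ec_e$. By (3) and (2),
$$\mathbb E[V_e\mid c,f]\le\frac{1+f_e+Kc_e}{KT_sw_e}\le\frac{(1+f_e+Kc_e)^3(1+\Lambda_e)}{KT_s}.$$
Given $c$, the count $f_e$ is $\mathrm{Bin}(K,c_e)$ and is independent of $\Lambda_e$. Therefore
$$\mathbb E[V_e\mid c]\le \frac{C(1+Kc_e)^3(1+\bar\Lambda_e)}{KT_s},\qquad \bar\Lambda_e=\mathbb E[\Lambda_e\mid c]. \tag{4}$$

Neither $t_e$ nor $\bar\Lambda_e$ depends on $c_e$. Integrating (4) over $|c_e-t_e|<x$ bounds the expectation in the lemma by
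$$\frac{Cx}{KT_s}\,\mathbb E\big[(2+K\bar t_e)^3(1+\bar\Lambda_e)\big].$$

Unconditionally, the counts $f_{e'}$ are independent and uniform on $\{0,\dots,K\}$. So $\Lambda_e$ is a sum of fewer than $2K$ independent variables in $[0,1]$, each with mean at most $2/K$. This gives $\mathbb E\bar\Lambda_e^2\le\mathbb E\Lambda_e^2\le20$. The claim follows from Cauchy–Schwarz and Lemma 3. ∎

**Theorem 1.** Let $N_0\le N\le K\le N^2$ and $\delta\in(0,1)$. Then SEC is $\delta$-exact after at most $CT^*/\delta^2$ rounds.

*Proof:* For an assignment $\pi$ and $0<x\le1/K$, define
$$H_\pi(c)=\min\Big\{1,\ \frac1x\Big(\min_{\sigma\ne\pi}c(\sigma)-c(\pi)\Big)^+\Big\}.$$
At almost every $c$, the gradient of $H_\pi$ vanishes unless $\pi=\pi^*(c)$ and $\Delta_{\min}<x$. In that case its nonzero coordinates are $\pm1/x$, on the entries where the two best assignments differ. By Lemma 1, these entries satisfy $|c_e-t_e|<x$.

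Given the samples, $c$ and $\tilde c$ are independent draws from the posterior. Apply Lemma 5 to each $H_\pi$, sum over $\pi$, and average over the samples. Using Cauchy–Schwarz and then Lemmas 2 and 6, we get
$$\begin{aligned}
\sum_\pi\mathbb E|H_\pi(c)-H_\pi(\tilde c)|
&\le\frac Cx\,\mathbb E\Big[\mathbf 1\{\Delta_{\min}<x\}\Big(\sum_eV_e\mathbf 1\{|c_e-t_e|<x\}\Big)^{1/2}\Big]\\
&\le\frac Cx\,(\lambda x)^{1/2}\Big(NK\cdot\frac{x}{KT_s}\Big)^{1/2}
=C\sqrt{T^*/T_s}.
\end{aligned}$$
As $x\to0$, the left side tends to $2\,\mathbb P(\pi^*(c)\ne\pi^*(\tilde c))$.

Truncating $\tilde c$ to $T_b$ bits can change its optimal assignment only if its smallest gap is at most $N2^{-T_b}$. Unconditionally, $\tilde c$ has the same law as $c$. By Lemma 2, this event has probability at most $CT^*/T_s$.

Including the failure of RH, the error probability is at most
$$\delta/2+C\sqrt{T^*/T_s}+CT^*/T_s,$$
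which is at most $\delta$ when $C_0$ is large.

It remains to count rounds. Screening takes $K^2$ rounds. If $K\le2N$, then $K^2\le4T^*$. If $2N<K\le N^2$, then $K^2\le2N^2d\le2T^*$. RH and signaling take $O(NK\log(N/\delta))$ rounds, which is $O(T^*/\delta^2)$ because $T^*\ge N^{3/2}K$ by (1). Exploration takes $T_s$ rounds. ∎

## V. Lower Bound

We pair each matrix from Lemma 4 with a nearby matrix that has a different optimum. The change is spread over a long exchange, which makes it hard to detect. The bound on the number of near-optimal assignments ensures that few matrices share a partner.

**Theorem 2.** There are absolute constants $\kappa,\delta_0>0$ with the following property. Let $N_0\le N\le K$, $K^{-1/3}\le\delta\le\delta_0$ and $T\le\kappa T^*/\delta^2$. Then every randomized estimator of $\pi^*$ that sees $T$ samples of each entry errs with probability greater than $\delta$. In particular, $T(N,K,\delta)>\kappa T^*/\delta^2$.

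*Proof:* Put $\xi=4(1+J^2)\delta/\kappa_2$ and $x=\xi/\lambda$. Choose $\delta_0$ so that $\xi\le1$. Let $A$ be the event of Lemma 4, without the null set of matrices that have ties. Let $\ell_0=\lceil h/128\rceil$.

For $c\in A$, take the first exchange, in a fixed order, that has property 1. Let $\sigma$ be the resulting assignment. Let $S$ consist of the $\ell_0$ costliest entries of $\pi^*\setminus\sigma$. Define $\Phi(c)$ by adding $x/\ell_0$ to each entry of $S$. This raises the cost of $\pi^*(c)$ by $x$ and leaves the cost of $\sigma$ unchanged. Hence $\pi^*(c)$ is not optimal for $\Phi(c)$.

*The two matrices are hard to distinguish.* The modified entries of $\Phi(c)$ lie in $[\kappa_1/K,1/2]$. Bernoulli laws satisfy $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The divergence between the samples under $c$ and under $\Phi(c)$ is therefore at most
$$T\ell_0\Big(\frac x{\ell_0}\Big)^2\frac{2K}{\kappa_1}\le\frac{256}{\kappa_1}\cdot\frac{TKx^2}{h}=\frac{256}{\kappa_1}\cdot\frac{\xi^2T}{T^*}.$$
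For small $\kappa$ this is at most $1/2$. Let $\mathrm{err}(c)$ be the estimator's error probability on the matrix $c$. Pinsker's inequality gives
$$\mathrm{err}(c)+\mathrm{err}(\Phi(c))\ge1/2\qquad(c\in A). \tag{5}$$

*The map $\Phi$ is at most $J^2$-to-one.* Fix $c\in A$, and let $c'\in A$ satisfy $\Phi(c')=\Phi(c)$. Let $\pi',\sigma',S'$ be the objects associated with $c'$. Then
$$c'-c=(x/\ell_0)(\mathbf 1_S-\mathbf 1_{S'}).$$
So the cost of any assignment differs by at most $x$ between $c$ and $c'$, and its gap differs by at most $2x$. Both $\pi'$ and $\sigma'$ thus have gap at most $3x$ under $c$. By property 2, there are at most $J^2$ choices for this pair. The pair determines $S'$, because $S'$ is also the set of the $\ell_0$ costliest entries of $\pi'\setminus\sigma'$ in $\Phi(c')$. Hence the pair determines $c'$.

The map $\Phi$ is a translation on each of finitely many measurable pieces of $A$. It follows that
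$$\int_A\mathrm{err}(\Phi(c))\,dc\le J^2\,\mathbb E\,\mathrm{err}(c).$$
Integrating (5) over $A$ now gives $(1+J^2)\,\mathbb E\,\mathrm{err}(c)\ge\kappa_2\xi/2$, that is, $\mathbb E\,\mathrm{err}(c)\ge2\delta$.

Finally, $T$ samples of each entry suffice to simulate $T$ rounds of any policy. ∎

**Corollary 1.** Let $N_0\le N\le K\le N^2$ and $K^{-1/3}\le\delta\le\delta_0$. Then
$$T(N,K,\delta)=\Theta\big(N^2(K-N+\sqrt N)/\delta^2\big),$$
with absolute implied constants. For policies that obtain their samples only through SH, the optimal number of rounds is $\Theta(KT^*/\delta^2)$.

*Proof:* The first claim combines Theorems 1 and 2. SH spends $K$ rounds for one sample of each entry, so Theorem 2 gives the lower bound in the second claim.

For the upper bound, replace Steps 3–5 of SEC by $T_s\ge K$ sweeps of SH. By (3),
$$\mathbb E[V_e\mid c]\le\frac{1+T_sc_e}{T_s^2}\le\frac{1+Kc_e}{KT_s}.$$
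This is (4) with $\bar\Lambda_e=0$, so the error analysis is unchanged. ∎

## VI. Conclusion

We determined, up to absolute constants, the time needed to learn the optimal assignment of a network with independent uniform means. The time grows from $N^{5/2}$ to $N^3$ as the number of spare arms grows from $\sqrt N$ to $N$. A distributed algorithm with two signaling phases matches a controller with full feedback.

Our constants are not optimized, so the results describe scaling and make no numerical claim for small networks. The ranges $K>N^2$ and $\delta<K^{-1/3}$ are not settled here. It would also be interesting to know how the exponents change for priors whose density vanishes or diverges at $\mu=1$.

## Appendix

We first work with independent $\mathrm{Exp}(1)$ costs and write $\mathbb P'$ and $\mathbb E'$ for that model. Gaps, exchanges and thresholds are defined as before. Subsection C transfers the results to uniform costs.

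### A. Prices and fallback arms

By symmetry we may condition on $\pi^*(i)=i$ for all $i$. Arms $j\le N$ are *occupied* and the others are *free*. Draw an arc $i\to j$ of weight $c_{ij}-c_{ii}$ for all $i\le N$ and $j\ne i$. Exchanges are then the directed cycles and the directed paths from an occupied arm to a free arm. The gap of an exchange is its weight.

The *roots* are the free arms if $d\ge1$, and arm $N$ if $d=0$. The *price* $p_j$ is the distance from $j$ to the roots. The *fallback* $\varphi(i)$ is the next arm on the shortest path from $i$, which is almost surely unique. If $d=0$, we put $\varphi(N)=N$ and shift all prices so that the smallest is $0$.

Define
$$u_i=c_{ii}+p_i,\qquad s_{ij}=c_{ij}+p_j-u_i.$$
Since there are no negative cycles, $s_{ij}\ge0$. Equality holds on the *tight* entries $(i,i)$ and $(i,\varphi(i))$. For every assignment $\sigma$,
$$c(\sigma)-c(\pi^*)=\sum_is_{i\sigma(i)}+\sum_{j\notin\sigma([N])}p_j. \tag{6}$$

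The decomposition into exchanges also identifies the prices. If $d\ge1$, then $p_j$ is the increase in optimal cost when arm $j$ is deleted. If $d=0$, then up to a common shift $p_j$ is the optimal cost of the first $N-1$ players without arm $j$. In that case the prices are those of an $(N-1)\times N$ problem.

We describe the law of $\varphi$ through an auxiliary law $\mathbb Q$. Free arms appear at time $b_j=0$. Each occupied arm $i$ appears at an $\mathrm{Exp}(1)$ time $b_i$. After a further $\mathrm{Exp}(1)$ delay, at time $\tau_i$, it points to an arm $\varphi(i)$. This arm is uniform among the $a_i$ arms that have appeared, including $i$ itself. All these choices are independent.

Let $\mathcal A$ be the event that the pointers contain no cycle if $d\ge1$, and that their only cycle is the loop at $N$ if $d=0$. Loops count as cycles.

**Lemma 7.** Let $U\subseteq[N]$. Under $\mathbb Q$, condition on all $b_j$ and on $(\tau_i,\varphi(i))$ for $i\in U$. The pointers of $[N]\setminus U$ contain no cycle with probability at least
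$$\frac1K\Big(d+\sum_{j\in U}e^{-b_j}\Big).$$
Equality holds if $U=\emptyset$.

*Proof:* Erase the pointers of $U$. Let $X_t$ count the arms present at time $t$ whose pointer paths end in $U$ or at a free arm. Set $X_t=0$ from the first cycle onward.

Suppose that no cycle has formed and $a$ arms are present. Consider an arm of $[N]\setminus U$ that has appeared but has not yet pointed. It heads a tree, say of size $s$. At rate $s/a$ it closes a cycle, which changes $X_t$ by $-X_t$. At rate $X_t/a$ it increases $X_t$ by $s$. The drift is therefore zero.

The only other change is an increase by $1$ when an arm $j\in U$ appears before any cycle has formed. The total rate of cycle formation is at most $1$, so this has probability at least $e^{-b_j}$. Initially $X_0=d$. At the end, $X_t$ equals $K$ if there is no cycle and $0$ otherwise. Taking expectations proves the lemma. ∎

**Lemma 8.** Under $\mathbb P'$ the following hold.

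(i) Given $(u,p,\varphi)$, the non-tight $s_{ij}$ are independent, and $s_{ij}-(p_j-u_i)^+$ is $\mathrm{Exp}(1)$.

(ii) The map $\varphi$ and the relative order of all $p_j,u_i$ have the same joint law as $\varphi$ and the relative order of all $b_j,\tau_i$ under $\mathbb Q(\cdot\mid\mathcal A)$. Moreover, $\mathbb Q(\mathcal A)$ equals $d/K$ if $d\ge1$ and $N^{-2}$ if $d=0$.

(iii) The spacings $p_{(a+1)}-p_{(a)}$ of the sorted prices, for $\max\{d,1\}\le a<K$, are independent exponentials with rates $a(K-a)$. If $d\ge1$, the smallest positive price is independent of $\varphi$ and the relative order.

*Proof:* Fix $\varphi\in\mathcal A$. The linear map from the free coordinates of $(u,p)$ to the tight costs has determinant $\pm1$, as one sees by solving outward from the roots.

The matrices that produce a given $(u,p,\varphi)$ are those with positive tight costs $c_{ij}=u_i-p_j$ and with $c_{ij}>(u_i-p_j)^+$ elsewhere. Indeed, (6) shows that the identity is optimal for such a matrix. Its arcs have weights $s_{ij}+p_i-p_j$, so the shortest paths follow $\varphi$. Memorylessness now gives (i).

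Integrating out the non-tight entries, the density of $(u,p,\varphi)$ is
$$\frac{K!}{d!}\exp\Big(-\sum_{i,j}(u_i-p_j)^+\Big)\prod_i\mathbf 1\{u_i>\max(p_i,p_{\varphi(i)})\}.$$
The factor $K!/d!$ comes from conditioning on $\pi^*$.

Apply the increasing map $\psi(z)=\sum_j(z-p_j)^+$, and put $b_j=\psi(p_j)$ and $\tau_i=\psi(u_i)$. Then
$$b_{(a+1)}-b_{(a)}=a\,(p_{(a+1)}-p_{(a)}),\qquad \partial\tau_i/\partial u_i=a_i. \tag{7}$$
For $d\ge1$, the map $p\mapsto b$ has Jacobian $(K-1)!/(d-1)!$. The density becomes
$$\frac Kd\,\mathbf 1_{\mathcal A}\prod_i\frac{e^{-\tau_i}}{a_i}\,\mathbf 1\{\tau_i>\max(b_i,b_{\varphi(i)})\}.$$
The product is the density of $\mathbb Q$, which proves (ii) for $d\ge1$.

For $d=0$ the Jacobian is $(N-1)!$, so the constant is $N$ in place of $K/d$, and $\min_j b_j=0$. Add one independent exponential variable of rate $N$ to all $b_j$ and $\tau_i$. This preserves their order and gives the same density with constant $N^2$, now over all positive $b_j$. This proves (ii) for $d=0$.

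For (iii), first let $d\ge1$. By Lemma 7, $\mathbb Q(\mathcal A\mid b)$ is constant. Hence $b_1,\dots,b_N$ remain independent $\mathrm{Exp}(1)$ variables given $\mathcal A$. Their spacings are independent with rates $K-a$, and (7) gives the spacings of the prices.

Under $\mathbb Q$, the variable $\beta=\min_{i\le N}b_i$ is independent of $(b_i-\beta,\tau_i-\beta,\varphi(i))_{i\le N}$. This remains true given $\mathcal A$, and the smallest positive price is $\beta/d$. For $d=0$, the spacings follow from the $(N-1)\times N$ case. ∎

### B. Counting exchanges

**Lemma 9.** Let $R\ge1$ and $0<x\le3/\lambda$. Under $\mathbb P'$:

(i) Some exchange of length greater than $Rh$ has gap at most $x$ with probability at most $\lambda x/R$.

(ii) The expected number of exchanges of length at most $Rh$ and gap at most $x$ is at most $C_R\lambda x$, where $C_R$ depends only on $R$.

*Proof:* By Lemma 1, each entry removed by an exchange of gap at most $x$ satisfies $t_e-x\le c_e<t_e$. The expected number of such entries is at most $NKx=h\lambda x$. Markov's inequality gives (i).

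For (ii), put $\ell=Rh$ and condition on $(u,p,\varphi)$. Consider an exchange with $r$ non-tight arcs. Record the head of each such arc and the number of tight arcs directly before it. There are at most $(K\ell)^r$ possible records.

A cycle has $r\ge1$ and is determined by its record. A path is determined by its record and its first arm $j$, and by (6) it needs $p_j\le x$. In both cases, the $r$ values $s_{ij}$ must sum to at most $x$. By Lemma 8(i), this has probability at most $x^r/r!$.

The conditional expectation is thus at most
$$e^{K\ell x}-1+D_xe^{K\ell x}.$$
Here $D_x$ counts the occupied arms with price at most $x$ if $d\ge1$, and $D_x=0$ if $d=0$. For $d\ge1$, Lemma 8(iii) shows that $d+D_x$ is a birth process in $x$ with rate at most $aN$ in state $a$. Hence $\mathbb E'D_x\le d(e^{Nx}-1)$. The claim follows from (1). ∎

We next use Prékopa's theorem [16], which states that marginals of log-concave functions are log-concave. For $\ell>0$, let $\Psi_\ell(x)$ be the probability that every exchange of length at least $\ell$ has gap at least $x$. The pairs $(c,x)$ for which the identity is optimal and this condition holds form a convex set. So $\Psi_\ell$ is log-concave, for both exponential and uniform costs. Since $\Psi_\ell(0)=1$,
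$$\Psi_\ell(x)\le\Psi_\ell(x')^{x/x'}\qquad(0<x'\le x). \tag{8}$$

**Lemma 10.** For $0<x\le1/\lambda$, with $\mathbb P'$-probability at least $\kappa_0\lambda x$, some exchange of length at least $h/64$ has gap less than $x$. Here $\kappa_0>0$ is an absolute constant.

*Proof:* Put $\ell=h/64$ and $\rho=\liminf_{x\to0}(1-\Psi_\ell(x))/x$. By (8), $\Psi_\ell(x)\le e^{-\rho x}$. It suffices to show that $\rho\ge\kappa\lambda$.

From an occupied arm $j_1$, follow $\varphi$ through distinct occupied arms $j_1,\dots,j_L$. Stop when $\varphi(j_L)$ is free or, if $d=0$, when $j_L=N$. These paths give two lower bounds on $\rho$.

*Paths.* Let $d\ge1$, and let $j_1$ be the occupied arm of smallest price. Its path is an exchange of length $L$ and gap $p_{j_1}$. By Lemma 8(iii),
$$\rho\ge Nd\;\mathbb P'(L\ge\ell). \tag{9}$$

*Cycles.* Let $\ell>1$. Let $B$ count the pairs $(j_1,r)$ with $\ell\le r\le L$ and $u_{j_r}>p_{j_1}$. For each pair, the non-tight arc $j_r\to j_1$ closes a cycle of length $r$. By Lemma 8(i), the gaps of these cycles are conditionally independent $\mathrm{Exp}(1)$ variables. Thus $\Psi_\ell(x)\le\mathbb E'e^{-Bx}$, and
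$$\rho\ge\mathbb E'B. \tag{10}$$

If $h\le64$, then $\ell\le1$ and $d\ge N/64-\sqrt N\ge\sqrt N$. In this case (9) gives $\rho\ge\lambda/2$.

Now assume $h>64$, so that $K\le2N$. Every integer $m\in[h/4,h/2]$ then satisfies
$$m\le\sqrt N,\qquad m(d+m)\le N. \tag{11}$$

*Probability of a path of length $m$.* First let $j_1$ be uniform in $[N]$. Use Lemma 8(ii), and put $y_j=1-e^{-b_j}$ and $z_i=1-e^{-\tau_i}$. Under $\mathbb Q$, the pairs $(y_i,z_i)$ are independent, with $y_i$ uniform on $(0,1)$ and $z_i$ uniform on $(y_i,1)$.

Fix a candidate sequence $j_1,\dots,j_m$ and write $(Y_r,Z_r)=(y_{j_r},z_{j_r})$. Condition on all $y_j$ and on $Z_1,\dots,Z_m$. The pointers follow this sequence, and $\varphi(j_m)$ is a root, with probability
$$\max\{d,1\}\prod_{r<m}\mathbf 1\{Y_{r+1}<Z_r\}\prod_{r\le m}a_{j_r}^{-1}.$$
By Lemma 7, $\mathcal A$ then holds with probability at least $\big(d+\sum_r(1-Y_r)\big)/K$.

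Average over the arms outside the sequence. The conditional mean of $a_{j_r}$ is at most $d+m+NZ_r$. By Jensen's inequality, the mean of $\prod_ra_{j_r}^{-1}$ is at least
$$\prod_r\frac1{d+m+NZ_r}\ \ge\ \exp\Big(-\frac{d+m}N\sum_r\frac1{Z_r}\Big)\prod_r\frac1{NZ_r}.$$

The factors $\mathbf 1\{Y_{r+1}<Z_r\}/Z_r$ turn the independent pairs into a Markov chain. In this chain, $Z_r$ is uniform on $(Y_r,1)$ and $Y_{r+1}$ is uniform on $(0,Z_r)$. We drop the remaining factor $1/Z_m\ge1$.

Write $(N)_m=N!/(N-m)!$. There are $(N)_m$ sequences if $d\ge1$ and $(N)_m/N$ if $d=0$, and each starting arm has probability $1/N$. After dividing by $\mathbb Q(\mathcal A)$, both cases give, for any event $\mathcal E$ about the pairs $(Y_r,Z_r)$,
$$\mathbb P'(L=m,\mathcal E)\ge\frac{(N)_m}{N^{m+1}}\,\mathbb E_{\rm chain}\Big[\mathbf 1_{\mathcal E}\Big(d+\sum_r(1-Y_r)\Big)\exp\Big(-\frac{d+m}N\sum_r\frac1{Z_r}\Big)\Big]. \tag{12}$$
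Here $Y_1$ is uniform. By (11), $(N)_m\ge N^m/2$.

If instead $d\ge1$ and $j_1$ is the occupied arm of smallest price, subtract $b_{j_1}$ from the times of all occupied arms. By memorylessness, the other pairs are again independent with their original law. So (12) holds with $Y_1=0$.

*Estimates for the chain.* The uniform law on $\{0<y<z<1\}$ is stationary. Under it, $Z_r$ and $1-Y_r$ both have density $2z$. By Markov's inequality, each of the following fails with probability at most $1/8$ for the stationary chain:
$$\sum_r\Big(\frac1{Z_r}+\frac1{1-Y_r}\Big)\le32m,\qquad \#\{r:Z_r\le1/4\}\le m/2. \tag{13}$$
Also, $Y_1<1/4$ has probability $7/16$.

*Case $d\ge\sqrt N$.* Start from $Y_1=0$. Then $Z_1$ is uniform, so its density is at least half the stationary one. Hence $\sum_r1/Z_r\le32m$ with probability at least $7/16$. By (11) and (12), $\mathbb P'(L=m)\ge\kappa d/N$. Summing over $m$ gives $\mathbb P'(L\ge\ell)\ge\kappa hd/N\ge\kappa/2$. Now (9) gives $\rho\ge\kappa\lambda$.

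*Case $d<\sqrt N$.* Start from a uniform $Y_1$. The initial density is again at least half the stationary one. Let $\mathcal E$ be the event that (13) holds and $Y_1<1/4$. It has probability at least $3/32$.

On $\mathcal E$, Cauchy–Schwarz gives $\sum_r(1-Y_r)\ge m/32$. So (11) and (12) give $\mathbb P'(L=m,\mathcal E)\ge\kappa m/N$. Also on $\mathcal E$, at least $m/2-\ell\ge h/10$ indices $r\ge\ell$ satisfy $Z_r>Y_1$. Summing over $m$ and over the $N$ starting arms gives $\mathbb E'B\ge\kappa h^3$. In this case $h\ge\sqrt N/2$ and $\lambda\le2N^{3/2}$, so (10) gives $\rho\ge\kappa\lambda$. ∎

### C. From exponential to uniform costs

Let $\theta=K^{-9/10}$, and let $c^\theta$ be the matrix with entries $\min\{c_e,\theta\}$. Let $G$ be the event that there are an assignment $\pi$, numbers $u_i\le\theta/2$, and numbers $p_j\ge0$ that vanish on the arms unused by $\pi$, such that $c_{ij}+p_j\ge u_i$ for all entries, with equality on $\pi$.

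Entries of cost at least $\theta$ satisfy these inequalities strictly, so $G$ depends only on $c^\theta$. On $G$, identity (6) shows that $\pi=\pi^*$. It also shows that assignments with gap below $\theta/2$ use only entries of cost below $\theta$. Hence, on $G$, these assignments and the costs of their entries are functions of $c^\theta$. By (1), $3/\lambda<\theta/2$.

**Lemma 11.** For every event $W$ and every variable $X\ge0$ determined by $c^\theta$,
$$|\mathbb P(W)-\mathbb P'(W)|\le CK^{-7/20},\qquad \mathbb EX\le C(\mathbb E'X^2)^{1/2}.$$
In both models, $G$ fails with probability $O(K^{-q})$ for every fixed $q$.

*Proof:* For one truncated entry, the $\chi^2$-divergence of the uniform law from the exponential law is
$$\int_0^\theta(e^t-1)^2e^{-t}\,dt+\big((1-\theta)e^\theta-1\big)^2e^{-\theta}\le C\theta^3.$$
For the whole matrix it is at most $(1+C\theta^3)^{NK}-1\le CK^{-7/10}$. Both inequalities follow by Cauchy–Schwarz.

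The variables of Subsection A satisfy $u_i\le\max_jp_j+\min_jc_{ij}$. By Lemma 8(iii) and Minkowski's inequality, every fixed $L^q$ norm of $\max_jp_j$ is $O(\log K/K)$. Also, $\mathbb P'(\min_jc_{ij}>\theta/4)=e^{-K\theta/4}$. Markov's inequality and a union bound show that $\mathbb P'(G^c)$ decays faster than any power of $K$. The second inequality of the lemma transfers this to $\mathbb P$. ∎

### D. Proof of Lemma 2

By Lemma 9 with $R=1$, there is $x_0=\kappa/\lambda$ with $\mathbb P'(\Delta_{\min}\le x_0)\le1/4$. Lemma 11 then gives $\mathbb P(\Delta_{\min}>x_0)\ge1/2$. For $x\le x_0$, apply (8) to uniform costs with $\ell=1$:
$$\mathbb P(\Delta_{\min}>x)\ge2^{-x/x_0}\ge1-x/x_0.$$
Thus $\mathbb P(\Delta_{\min}\le x)\le x/x_0$. This bound is trivial for $x>x_0$. ∎

### E. Proof of Lemma 3

Consider exponential costs first. Let $q_j$ be the optimal cost of players $2,\dots,N$ without arm $j$. The vector $q$ is independent of the first row, and
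$$t_{1j}=\min_{k\ne j}(c_{1k}+q_k)-q_j. \tag{14}$$
Up to a shift, $q$ is the price vector of an $(N-1)\times K$ problem.

Let $a_0=\lceil K/2\rceil+1$, and let $j$ have rank $r$ in $q$. Restrict the minimum in (14) to the $a_0$ arms of lowest rank. Then $t_{1j}$ is at most $(q_{(a_0)}-q_{(r)})^+$ plus the minimum of at least $K/2$ independent $\mathrm{Exp}(1)$ variables. By Lemma 8(iii), the $L^{11}$ norm of this bound is at most
$$\frac CK+\sum_{r\le a<a_0}\frac{C}{a(K-a)}\le\frac{C\,(1+\log(K/r))}{K}.$$
Averaging the eleventh powers over $r$ and using symmetry gives $\mathbb E'(t_e^+)^{11}\le CK^{-11}$.

Let $X=c_{1\pi^*(1)}$. By Lemma 1,
$$\mathbb E'X^{10}=K\,\mathbb E'\int_0^{t_e^+}s^{10}e^{-s}\,ds\le CK^{-10}.$$
Applying Lemma 11 to $X^5\mathbf 1_G$ gives $\mathbb EX^5\le CK^{-5}$ for uniform costs. In that model, Lemma 1 gives $\mathbb EX^5=K\,\mathbb E\bar t_e^{\,6}/6$. ∎

### F. Proof of Lemma 4

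Put $\xi=\lambda x$ and consider exponential costs first. By Lemma 10, with probability at least $\kappa_0\xi$ there is an exchange of length at least $h/64$ and gap less than $x$. We exclude three events.

*Many cheap entries.* Call $e$ *cheap* if $c_e<\kappa_1/K$ and $c_e<t_e\le c_e+x$. By (14), $t_e$ has density at most $K$, and it is independent of $c_e$. The expected number of cheap entries is therefore at most
$$NK\cdot\frac{\kappa_1}K\cdot Kx=\kappa_1h\xi.$$
So there are at least $h/128$ of them with probability at most $128\kappa_1\xi$.

*A very long exchange.* By Lemma 9(i), some exchange longer than $Rh$ has gap at most $3x$ with probability at most $3\xi/R$.

*Many short exchanges.* By Lemma 9(ii), more than $J'$ exchanges of length at most $Rh$ have gap at most $3x$ with probability at most $3C_R\xi/J'$.

Choose $\kappa_1$, then $R$, then $J'$, so that each of the three probabilities is at most $\kappa_0\xi/6$. With probability at least $\kappa_0\xi/2$, the exchange from Lemma 10 exists and none of the three events occurs.

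In that case, by Lemma 1, every entry of cost below $\kappa_1/K$ that this exchange removes is cheap. So it removes more than $h/128$ entries of cost at least $\kappa_1/K$, which is property 1. Every assignment with gap at most $3x$ is a union of exchanges with gap at most $3x$. This gives property 2 with $J=2^{J'}$.

On $G$, property 3 holds, and properties 1 and 2 depend only on $c^\theta$. By Lemma 11, all three hold for uniform costs with probability at least $\kappa_0\xi/2-CK^{-7/20}$. Since $\xi\ge K^{-1/3}$ and $K\ge N_0$, this is at least $\kappa_0\xi/4$. ∎

## References

[1] H. Tibrewal, S. Patchala, M. K. Hanawal and S. J. Darak, "Multi-player bandits for optimal assignment with heterogeneous rewards," arXiv:1901.03868, 2019.

[2] E. Boursier, E. Kaufmann, A. Mehrabian and V. Perchet, "A practical algorithm for multiplayer bandits when arm means vary among players," *AISTATS*, 2020.

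[3] C. Shi, W. Xiong, C. Shen and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," *NeurIPS*, 2021.

[4] L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," *COLT*, 2017.

[5] M. Jourdan, M. Mutný, J. Kirschner and A. Krause, "Efficient pure exploration for combinatorial bandits with semi-bandit feedback," *ALT*, 2021.

[6] A. Atsidakou, S. Katariya, S. Sanghavi and B. Kveton, "Bayesian fixed-budget best-arm identification," arXiv preprint, 2022.

[7] K. Jang, J. Komiyama and K. Yamazaki, "Fixed confidence best arm identification in the Bayesian setting," *NeurIPS*, 2024.

[8] "The shape of sample complexity in Bayesian best-arm identification," arXiv:2612.24843, 2026.

[9] C. Nair, B. Prabhakar and M. Sharma, "Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures," *Random Structures & Algorithms*, vol. 27, 2005.

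[10] G. Mordant, "A central limit theorem for the random assignment problem," arXiv:2608.05123, 2026.

[11] T. Bell and A. M. Frieze, "Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p.," arXiv:2308.02946.

[12] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[13] A. Pagnani, G. Parisi and M. Ratiéville, "Near optimal configurations in mean field disordered systems," arXiv:cond-mat/0307250, 2003.

[14] S. G. Bobkov and C. Houdré, "Isoperimetric constants for product probability measures," *Annals of Probability*, vol. 25, 1997.

[15] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Annals of Probability*, vol. 27, 1999.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.
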